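\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathcal{I}}
\begin{document}

\title{Poly-Annulus Conformal Mapping via Koebe's Iteration: An Order-Sharp Convergence Rate Independent of the Number of Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coverage schemes for poriferous surfaces rely on a conformal map that makes every obstacle round. Koebe's iteration computes this map hole by hole, but its classical error bound deteriorates when the holes are close together or of very different sizes. We determine the worst-case speed of the iteration up to absolute constants. Consider a planar region bounded by disjoint quasicircles, and let $\delta$ be the least conformal distance between two holes of its round model, capped at one. A sweep rounds every hole once with exact conformal maps, in any order or simultaneously. First, we prove that the quasiconformal distortion $K_k$ left after $k$ sweeps satisfies $K_k-1\le 2e^{-c\delta k}(K_0-1)$ with an absolute constant $c>0$. The number of holes does not enter. Second, for every round model, some initial region needs at least $1/(16\delta)$ sweeps to halve its error. Third, we obtain a stopping rule that is checked on each hole separately. For uniformly relatively separated uniform quasicircles, accuracy $\varepsilon$ is therefore reached in $O(\log(1/\varepsilon))$ sweeps, even on Sierpi\'nski carpets. The proof rests on a cancellation between reflections in holes of different sizes.
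\end{abstract}

\section{Introduction}
Multi-agent coverage is well understood in convex regions~\cite{Cortes04}. In a region with obstacles, a common strategy is to change coordinates so that the obstacles become simple, and to design partitions and control laws in the new coordinates~\cite{ZhaiWu}. For a surface with many holes, such a design scales only if the change of coordinates can itself be computed at scale.

Feng and Zhai~\cite{FengZhai} propose to map a poriferous surface conformally onto a disk with round holes, and to share the work so that each obstacle is treated separately. Their construction draws on partial welding~\cite{Choi20}, and it ends by projecting the hole boundaries onto circles and solving a Dirichlet problem. However, a harmonic map with prescribed boundary values is in general not conformal. The underlying difficulty is that a conformal map which rounds one hole deforms all the others. This raises the question studied here: how many times must each hole be treated, and does that number grow with the number of holes?

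Repeated rounding is the iteration introduced by Koebe in 1910~\cite{Koebe}. It remains a standard tool for circle domains~\cite{Nasser}, conformal welding~\cite{Marshall} and surface parameterization~\cite{Zhu22}. Its error analysis is due to Gaier~\cite{Gaier} and Henrici~\cite[Sec.~17.7]{Henrici}, and Andreev et al.~\cite{Andreev} derive computability results from it. If the round holes have centers $c_j$ and radii $\rho_j$, the error after $k$ cyclic sweeps is at most
\begin{equation}\label{classical}
C_S\,\omega^{4k},\qquad \omega=\max_{i\ne j}\frac{\rho_i+\rho_j}{|c_i-c_j|},
\end{equation}
where $C_S$ depends on the region. The proof shows that the repeatedly reflected holes have small total area. Unfortunately, $\omega$ tends to one in a region with pores of many sizes, even when each pore is far from the others relative to its own size. In the example of Section~\ref{sec5}, the bound~\eqref{classical} needs at least a constant times $n^{0.52}$ sweeps to halve, where $n$ is the number of holes. Bonk~\cite{Bonk} proves that such regions have round models with distortion independent of $n$, but this is an existence theorem. To our knowledge, no convergence rate with the same uniformity was known.

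This paper shows that the speed of Koebe's iteration is governed by the closest pair of holes alone. Let $\delta$ be the least conformal distance between two round holes, capped at one, and let $K_k$ be the quasiconformal distortion left after $k$ sweeps. For holes bounded by quasicircles and exact rounding steps, the contributions are the following.
\begin{enumerate}
\item Prove the global estimate
\[
K_k-1\le 2e^{-c\delta k}(K_0-1),
\]
with $c$ absolute, when each sweep rounds every hole once, in any order or in parallel (Theorem~\ref{main}).
\item Show that the time scale $1/\delta$ cannot be improved for any round model (Theorem~\ref{lower}), and that holes which are individually round enough, relative to $\delta$, certify a small global error (Theorem~\ref{stop}).
\item Deduce a sweep count independent of $n$ for uniformly relatively separated uniform quasicircles (Theorem~\ref{uniform}). The same proof gives a rate for Thurston's skinning iteration on hyperbolic 3-manifolds with geodesic boundary that depends only on the shortest orthogeodesic (Corollary~\ref{skin}).
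\end{enumerate}

Several ideas are borrowed. Reflection of Beltrami coefficients in circles is classical and is used for circle domains by Sibner~\cite{Sibner}. Deriving contraction from cancellation against quadratic differentials is McMullen's approach to the skinning map~\cite{McM89,McM90}, where the contraction constant depends on the manifold. The selection of good balls in Lemma~\ref{loss} follows Luecking~\cite{Luecking}. The new ingredient is the cancellation estimate of Lemmas~\ref{osc} and~\ref{loss}, which holds uniformly over all families of disks.

The paper proceeds as follows. Section~\ref{sec2} formulates the problem, and Section~\ref{sec3} describes the iteration and its linear representation. Section~\ref{sec4} proves the results. Section~\ref{sec5} compares them with~\eqref{classical}, and Section~\ref{sec6} concludes. The classical facts (F1)--(F4) used in the proofs are stated in the Appendix.

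\section{Problem Formulation}\label{sec2}
This section describes the region, its round model and the error measure.

\subsection{Mathematical Description of the Region}
A compact Riemannian surface of genus zero with smooth boundary can be flattened conformally into the sphere $\Chat$. We therefore start from a region
\[
S=\Chat\setminus\bigcup\nolimits_{j\in\I}O_j,\qquad \I=\{1,\dots,n\},\quad n\ge2,
\]
where the holes $O_j$ are Jordan domains with disjoint closures, bounded by quasicircles. This class contains all smooth curves and polygons. The exterior of the outer boundary counts as a hole. By Koebe's theorem there is a conformal map
\[
\tau:S\to\Xi=\Chat\setminus\bigcup\nolimits_{j\in\I}D_j ,
\]
where the $D_j$ are open round disks with disjoint closures. It is unique up to a M\"obius map, and it extends to a quasiconformal homeomorphism of $\Chat$~\cite[Sec.~II.8]{LV}. We call $\Xi$ the round model.

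For $i\ne j$, a M\"obius map sends $D_i$ and $D_j$ to $\{|z|>1\}$ and $\{|z|<e^{-\delta_{ij}}\}$. This defines their conformal distance $\delta_{ij}>0$. The separation of the model is
\begin{equation}\label{delta}
\delta=\min\Big\{1,\ \inf_{i\ne j}\delta_{ij}\Big\}.
\end{equation}
The model is unknown to the algorithm and serves only as a reference for the analysis. From now on, $\I$ may also be countably infinite, provided that $\delta>0$.

\subsection{Measure of the Mapping Error}
For a quasiconformal map $f$, write $\mu_f=f_{\bar z}/f_z$ for its Beltrami coefficient. Its dilatation is $\mathcal K(\|\mu_f\|_\infty)$, where $\mathcal K(x)=(1+x)/(1-x)$. A quasiconformal homeomorphism of $\Chat$ with coefficient $\mu$ is denoted by $f^\mu$.

\begin{definition}[Configuration]
A configuration is a map $F:\Xi\to\Chat$ that extends to a quasiconformal homeomorphism $f$ of $\Chat$ with $\mu_f=0$ almost everywhere on $\Xi$. Its holes are the sets $f(D_j)$. Its distortion $K(F)$ is the least dilatation of such an extension.
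\end{definition}

The minimum is attained by compactness. Two quasiconformal maps that agree on a set have equal derivatives almost everywhere on it, so every quasiconformal extension of $F$ has zero coefficient on $\Xi$. Configurations that differ by post-composition with a M\"obius map are identified.

The initial configuration is $F_0=\tau^{-1}$. If an algorithm has computed a conformal map $G$ of $S$, its configuration is $F=G\circ\tau^{-1}$. Then $K(F)=1$ exactly when $G$ equals $\tau$ up to a M\"obius map. The error $K(F)-1$ does not depend on scale, so it measures the smallest holes as strictly as the largest. It also controls the uniform error, as shown in Theorem~\ref{main}.

Throughout, $\D$ is the unit disk, $B(x,s)$ is a Euclidean ball, and $|E|$ is area. For a Euclidean disk $D$, the concentric disk of twice the radius is $2D$.

\section{Construction of Conformal Mapping}\label{sec3}
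This section defines the iteration and shows that it acts linearly on Beltrami coefficients.

\subsection{Rounding Steps and Sweeps}
Let $F$ be a configuration with holes $O_j$. Let $g_j$ be a Riemann map from the exterior of $O_j$ onto the exterior of $\D$, extended to the boundary. It depends on the single curve $\partial O_j$. Koebe's step replaces $F$ by $g_j\circ F$. Equivalently, it removes $O_j$ and sews in a round disk along $g_j$. The second description applies to several holes at once.

\begin{definition}[Rounding Step]\label{step}
Let $J\subset\I$. A configuration $F'$ with holes $O_j'$ is obtained from $F$ by rounding $J$ if the following hold.
\begin{enumerate}
\item For $j\notin J$, the map $F'\circ F^{-1}$ on $\partial O_j$ extends to a conformal map $O_j\to O_j'$.
\item For $j\in J$, the map $F'\circ F^{-1}\circ g_j^{-1}$ on $\partial\D$ extends to a conformal map $\D\to O_j'$.
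\end{enumerate}
\end{definition}

For $J=\{j\}$, these conditions are met by $F'=g_j\circ F$. For larger $J$, the maps $g_j$ are computed in parallel and followed by one global welding.

\begin{definition}[Sweep]
Fix an integer $b\ge1$. A sweep is a finite sequence of rounding steps in which every hole is rounded at least once and at most $b$ times.
\end{definition}

The case $b=1$ contains Koebe's cyclic order, orders that change from sweep to sweep, and the parallel step $J=\I$. Larger $b$ lets the agents in charge of the holes work at different speeds. The procedure is summarized in Algorithm~\ref{alg}. We write $G_k$ for the map and $F_k=G_k\circ F_0$ for the configuration after $k$ sweeps.

\begin{algorithm}[t]
\caption{\label{alg}Koebe's Iteration with an Arbitrary Schedule}
{\bf Initialize:} Region $S$ and $G=\mathrm{id}$.
\begin{algorithmic}[1]
\For{each of $k$ sweeps}
\For{each set $J$ of the sweep}
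\State Compute the exterior map $g_j$ for every $j\in J$
\State Round $J$ as in Definition~\ref{step}
\State Update $G$ and the hole boundaries
\EndFor
\EndFor
\end{algorithmic}
{\bf Finalize:} Conformal map $G_k=G$.
\end{algorithm}

\subsection{Linear Representation}
Let $r_j$ be the reflection in $\partial D_j$, and let $D_j^*=r_j(D_j)$ be the exterior of $D_j$. The reflection $r_j^*\mu$ of a coefficient $\mu$ is the coefficient of $\overline{f^\mu\circ r_j}$. If $\partial D_j$ has center $c_j$, the chain rule gives
\begin{equation}\label{refl}
(r_j^*\mu)(z)=\overline{\mu(r_j(z))}\;e^{4i\arg(z-c_j)} .
\end{equation}
This formula defines $r_j^*\mu$ for every bounded $\mu$, and it is compatible with M\"obius changes of coordinate. Let $\mathcal M$ be the space of bounded Borel coefficients that vanish on $\Xi$. Define
\begin{equation}\label{T}
T_J\mu=\begin{cases} r_j^*\mu & \text{on } D_j,\ j\in J,\\ \mu&\text{elsewhere.}\end{cases}
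\end{equation}
The operator $T_J$ is real-linear on $\mathcal M$, and $\|T_J\mu\|_\infty\le\|\mu\|_\infty$.

\begin{proposition}\label{linear}
Rounding $J$ produces a unique configuration $F'$. If $f$ is any quasiconformal extension of $F$ and $\mu=\mu_f$, then $F'=f^{T_J\mu}|_\Xi$. In particular, $K(F')\le K(F)$.
\end{proposition}

\begin{proof}
Put $f'=f^{T_J\mu}$. For $j\notin J$, the maps $f$ and $f'$ have the same coefficient on $D_j$, so $f'\circ f^{-1}$ is conformal on $O_j$. For $j\in J$, consider
\[
h_j=1\big/\,\overline{g_j\circ f\circ r_j}:D_j\to\D .
\]
It has coefficient $r_j^*\mu$ and equals $g_j\circ F$ on $\partial D_j$. Hence $f'\circ h_j^{-1}$ is conformal on $\D$ and has the required boundary values. Thus $f'|_\Xi$ satisfies Definition~\ref{step}.

Suppose that $f''|_\Xi$ satisfies it too. On each $\partial O_j'$, the map $f''\circ f'^{-1}$ agrees with a conformal map between the corresponding holes. Replace it by that conformal map inside every hole. By (F2), the result is quasiconformal with zero coefficient almost everywhere, and so it is a M\"obius map.
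\end{proof}

\section{Theoretical Results}\label{sec4}
Reflection preserves the modulus of a coefficient, so $\|\mu\|_\infty$ need not decrease under~\eqref{T}. When the holes fill almost all the area, one cannot count on the support of $\mu$ shrinking quickly either. We show instead that the argument of $\mu$ is forced to oscillate. This gives contraction in a weak norm, which is then converted into a decrease of $K(F)$.

\subsection{Oscillation of Reflected Coefficients}\label{secosc}
Fix one hole and choose a M\"obius coordinate in which its exterior is $\D$. The other holes are then disjoint Euclidean disks $D_j=B(c_j,\rho_j)$ in $\D$. Let $\Lambda=\D\cap\Xi$ be the part of $\D$ that they do not cover. The two lemmas of this subsection do not use the separation $\delta$.

Call a ball $Q\subset\D$ \emph{$\gamma$-porous} if there is a family $\mathcal G$ of holes whose doubles are pairwise disjoint and contained in $Q$, such that
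\begin{equation}\label{porous}
|Q\cap\Lambda|+\sum\nolimits_{D\in\mathcal G}|D|\ge\gamma|Q| .
\end{equation}

\begin{lemma}\label{pack}
For each $\alpha\in(0,1]$ there is $\gamma(\alpha)\in(0,1]$ such that a ball $Q=B(x,s)\subset\D$ is $\gamma(\alpha)$-porous in each of the following cases:
\begin{enumerate}
\item $x\in\partial D_j$ and $\alpha\rho_j\le s\le\rho_j$ for some $j$;
\item $x\in\Lambda$ and $s\ge\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a hole large if its radius exceeds $s/10$, and small otherwise. Let $E$ be the set of points of $B(x,s/2)$ that lie in no large hole. Every small hole that meets $B(x,s/2)$ has its double inside $Q$. By Vitali's covering lemma, these holes have a subfamily $\mathcal G$ with disjoint doubles whose tenfold dilates cover them all. Hence
\[
|E|\le|Q\cap\Lambda|+100\sum\nolimits_{D\in\mathcal G}|D| ,
\]
and it suffices to bound $|E|/s^2$ from below.

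For Case 1), each large hole that meets $B(x,s/2)$ contains a disk of radius $s/10$ lying in $Q$. So there are at most $100$ of them. Write $x=c_j+\rho_je^{i\theta_0}$, put $t=\alpha/2000$, and consider the thin sector
\[
A=\{c_j+u\rho_je^{i\theta}:\ 1<u<1+t^2,\ |\theta-\theta_0|<\alpha/4\}.
\]
It lies in $B(x,s/2)\setminus D_j$. Any other hole is convex and disjoint from $D_j$, so it lies in a half-plane $\{\operatorname{Re}((z-c_j)e^{-i\psi})\ge\rho_j\}$. A point of $A$ in this half-plane has $\cos(\theta-\psi)\ge(1+t^2)^{-1}$, and hence $|\theta-\psi|\le2t$ modulo $2\pi$. The large holes therefore occupy angles of total measure at most $400t=\alpha/5$, out of the available $\alpha/2$. It follows that $|E|\ge\alpha t^2\rho_j^2/4\ge\alpha t^2s^2/4$.

For Case 2), if no large hole meets $B(x,s/4)$, then $E$ contains that ball. Otherwise, since $x\in\Lambda$, some large hole $D_j$ has a boundary point $x'\in B(x,s/4)$. As $s/10<\rho_j\le1$, the ball $B(x',s/10)\subset Q$ falls under Case 1) with $\alpha/10$ in place of $\alpha$. Its area is $|Q|/100$, which proves the claim.
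\end{proof}

Different holes may be rounded at different times, and so they reflect different coefficients. All that we use is that only a few values are available for reflection at each point.

\begin{definition}[Reflected Coefficient]\label{defq}
Let $q\ge1$. A Borel coefficient $\mu$ on $\D$ is $q$-reflected if $|\mu|\le1$, $\mu=0$ on $\Lambda$, and for each $w\in\D$ there is a set $V(w)$ of at most $q$ complex numbers such that
\begin{equation}\label{V}
\overline{\mu(r_j(w))}\,e^{4i\arg(w-c_j)}\in V(w)
\end{equation}
for every hole $D_j\subset\D$ with $w\notin\overline{D_j}$.
\end{definition}

The left side of~\eqref{V} is $(r_j^*\mu)(w)$. Hence the definition is invariant under automorphisms of $\D$. The next lemma says that a reflected coefficient is never close to a unimodular constant near $\Lambda$.

\begin{lemma}\label{osc}
Put $\xi=1/(5(q+1))$. For each $\alpha\in(0,1]$ there is $\eta=\eta(q,\alpha)>0$ with the following property. Let $\mu$ be $q$-reflected, let $|a|=1$, and let $Q=B(x,\alpha)\subset\D$ with $x\in\Lambda$. Then the set
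\[
Z=\{z\in Q:\ |\mu(z)-a|\ge\xi\}
\]
satisfies $|Z|\ge\eta|Q|$.
\end{lemma}

\begin{proof}
For $l=0,\dots,q$, put $\theta_l=\pi l/(2(q+1))$. The numbers $e^{4i\theta_l}$ are the $(q+1)$-th roots of unity, so their mutual distances are at least $4/(q+1)=20\xi$. To each hole attach the balls
\[
Q_l(D_j)=B(c_j+\rho_je^{i\theta_l},\,\xi\rho_j)\subset2D_j .
\]
By Lemma~\ref{pack}, the ball $Q$ and all the balls $Q_l(D_j)$ contained in $Q$ are $\gamma$-porous, where $\gamma=\min\{\gamma(\alpha),\gamma(\xi)\}$.

First, we build $q+2$ generations of holes. Let $\mathcal G_0$ be a family satisfying~\eqref{porous} for $Q$. Given $\mathcal G_l$ with $l\le q$, choose such a family for each ball $Q_l(D)$, $D\in\mathcal G_l$, and let $\mathcal G_{l+1}$ be their union. By induction, the doubles of the holes of one generation are disjoint and lie in $Q$. Let $A_l$ be the total area of $\mathcal G_l$, and put $\beta=\gamma\xi^2\le1$. Since $Q\cap\Lambda\subset Z$, inequality~\eqref{porous} gives
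\[
A_0\ge\beta|Q|-|Z|,\qquad A_{l+1}\ge\beta A_l-|Z| .
\]
Consequently,
\begin{equation}\label{Alow}
A_{q+1}\ge\beta^{q+2}|Q|-(q+2)|Z| .
\end{equation}

Second, let $w$ lie in a hole of $\mathcal G_{q+1}$. This hole has ancestors $D_{j_l}\in\mathcal G_l$ with $w\in Q_l(D_{j_l})$ for $l=0,\dots,q$. The ancestors have strictly larger radii, so they are other holes and $w\notin\overline{D_{j_l}}$. Thus $z_l=r_{j_l}(w)$ lies in $D_{j_l}\subset Q$. Moreover, $|\arg(w-c_{j_l})-\theta_l|\le\arcsin\xi\le2\xi$. If $z_l\notin Z$, then~\eqref{V} provides an element of $V(w)$ within distance $9\xi$ of $\bar ae^{4i\theta_l}$. These elements are distinct for distinct $l$. Since $V(w)$ has at most $q$ elements, one of the $q+1$ points $z_l$ belongs to $Z$.

It follows that the last generation is covered by the sets $2D_j\cap r_j(Z\cap D_j)$. The Jacobian of $r_j$ at $z$ is $(\rho_j/|z-c_j|)^4$, which is at most $16$ when $r_j(z)\in2D_j$. The holes are disjoint, so $A_{q+1}\le16|Z|$. Together with~\eqref{Alow}, this proves the lemma with $\eta=\beta^{q+2}/(q+18)$.
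\end{proof}

\subsection{Contraction of the Linear Dynamics}
We measure oscillation by the infinitesimal Teichm\"uller seminorm. For the unit disk it is
\[
\|\mu\|_{\D}=\sup\Big\{\Big|\int_\D\mu\varphi\Big|:\ \varphi\text{ holomorphic},\ \int_\D|\varphi|\le1\Big\},
\]
where integrals are taken with respect to area. For any other round disk $D$, the seminorm $\|\mu\|_D$ is defined by a M\"obius change of coordinate, with $\varphi$ transformed as a quadratic differential. Both integrals are invariant under such changes.

\begin{lemma}\label{loss}
In the setting of Section~\ref{secosc}, every $q$-reflected coefficient satisfies $\|\mu\|_\D\le1-c_0\delta$, where $c_0\in(0,1)$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $\varphi\not\equiv0$ be holomorphic and integrable, and write $\mathfrak m(E)=\int_E|\varphi|$. Since $\varphi$ may be multiplied by a unimodular constant, it suffices to prove
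\begin{equation}\label{goal}
\int_\D\big(|\varphi|-\operatorname{Re}\mu\varphi\big)\ge c_0\delta\,\mathfrak m(\D).
\end{equation}
The integrand is nonnegative. Let $\Delta(x,R)$ denote balls in the hyperbolic metric of curvature $-1$ on $\D$, and let $\Lambda_R$ be the hyperbolic $R$-neighborhood of $\Lambda$. The constants $C,C_1,C_2,c_1$ below are absolute.

\emph{Step 1: mass near $\Lambda$.} We claim that
\begin{equation}\label{collar}
\mathfrak m(\D)\le C\delta^{-1}\mathfrak m(\Lambda_1),\qquad \mathfrak m(\Lambda_3)\le C\,\mathfrak m(\Lambda_1).
\end{equation}
As $\Lambda\subset\Lambda_1$, it is enough to prove both inequalities inside each hole. They are trivial if its hyperbolic radius $u$ is at most one. Otherwise, move the hole to $B(0,\rho)$ by an automorphism of $\D$, so that $\rho=\tanh(u/2)\le e^{-\delta}$. Its part in $\Lambda_R$ is an annulus or disk with outer radius $\rho$ and area
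\[
\pi\big(\tanh^2(u/2)-\tanh^2(\max\{u-R,0\}/2)\big).
\]
For $R=1$ and $R=3$, this area is comparable to $e^{-u}$, and hence to $1-\rho\ge\delta/2$. The circular means of $|\varphi|$ are nondecreasing in the radius. So the average of $|\varphi|$ over the part in $\Lambda_1$ is at least its average over the part in $\Lambda_3$, and at least its average over the whole hole. This proves~\eqref{collar}.

\emph{Step 2: selection of good balls.} Let $X$ be a maximal subset of $\Lambda$ with mutual hyperbolic distances at least one. The balls $\Delta(x,2)$, $x\in X$, cover $\Lambda_1$. The balls $\Delta(x,3)$ lie in $\Lambda_3$ and have bounded overlap. By~\eqref{collar},
\[
\sum\nolimits_{x\in X}\mathfrak m(\Delta(x,3))\le C_1\sum\nolimits_{x\in X}\mathfrak m(\Delta(x,2))<\infty .
\]
Call $x$ good if $\mathfrak m(\Delta(x,3))\le2C_1\mathfrak m(\Delta(x,2))$. The other points contribute at most half of the last sum. Therefore
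\begin{equation}\label{good}
\sum_{x\text{ good}}\mathfrak m(\Delta(x,2))\ge\frac{\mathfrak m(\Lambda_1)}2\ge\frac{\delta}{2C}\,\mathfrak m(\D).
\end{equation}

\emph{Step 3: loss on a good ball.} Move a good point $x$ to $0$, and scale $\varphi$ so that $\mathfrak m(\Delta(0,2))=1$. The holomorphic functions on $\Delta(0,3)$ with this normalization and with $\mathfrak m(\Delta(0,3))\le2C_1$ form a family that is compact under locally uniform convergence. In particular, $|\varphi'|\le C_2$ on $B(0,1/2)\subset\Delta(0,2)$. Each member has no zero on some circle $\{|z|=u\}$ with $0<u\le1/4$, and a lower bound on that circle persists for nearby members. By compactness, each member satisfies $|\varphi|\ge c_1$ on some such circle.

This circle meets $\Lambda$. Otherwise it would lie in a single hole, which would then contain $0\in\Lambda$. So there is $y\in\Lambda$ with $|y|\le1/4$ and $|\varphi(y)|\ge c_1$. Put
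\[
\alpha=\min\Big\{\frac14,\frac{\xi c_1}{4C_2}\Big\},\quad Q=B(y,\alpha),\quad a=\frac{\overline{\varphi(y)}}{|\varphi(y)|}.
\]
On $Q$ we have $|\varphi-\varphi(y)|\le\xi|\varphi(y)|/4$. Hence $|\varphi|\ge c_1/2$ and $\big|\bar\varphi/|\varphi|-a\big|\le\xi/2$ there. On the set $Z$ of Lemma~\ref{osc}, the number $\zeta=\mu\varphi/|\varphi|$ thus satisfies $|\zeta|\le1$ and $|1-\zeta|\ge\xi/2$. This gives $1-\operatorname{Re}\zeta\ge|1-\zeta|^2/2\ge\xi^2/8$. Undoing the normalization, we obtain
\[
\int_{\Delta(x,2)}\big(|\varphi|-\operatorname{Re}\mu\varphi\big)\ge\frac{\xi^2c_1\eta\pi\alpha^2}{16}\,\mathfrak m(\Delta(x,2)).
\]
The constant depends only on $q$. Summing over the good points, and using bounded overlap and~\eqref{good}, proves~\eqref{goal}.
\end{proof}

For $\mu\in\mathcal M$, define $\|\mu\|_*=\sup_j\|\mu\|_{D_j}\le\|\mu\|_\infty$.

\begin{proposition}\label{contract}
Let $T$ be the product of the operators $T_J$ over two consecutive sweeps, and let $c_0$ be the constant of Lemma~\ref{loss} for $q=2b+1$. Then
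\[
\|T\mu\|_*\le(1-c_0\delta)\|\mu\|_*\qquad\text{for all }\mu\in\mathcal M .
\]
Moreover, no single step increases $\|\mu\|_*$.
\end{proposition}

\begin{proof}
Taking $\partial D_j$ to be the real line shows that
\begin{equation}\label{sym}
\|r_j^*\mu\|_{D_j}=\|\mu\|_{D_j^*}.
\end{equation}
A holomorphic quadratic differential on $D_j^*$ restricts to each of the disjoint disks $D_i$, $i\ne j$, and $\mu$ vanishes on the rest of $D_j^*$. Hence $\|\mu\|_{D_j^*}\le\|\mu\|_*$, which proves the last claim.

By the Hahn--Banach theorem, applied in each $L^1(D_j)$, there is $\mu_0\in\mathcal M$ with $\sup|\mu_0|\le\|\mu\|_*$ and $\|\mu-\mu_0\|_*=0$. Linearity and the last claim give $\|T\mu\|_*=\|T\mu_0\|_*$. So it suffices to show that $\sup|\mu_0|\le1$ implies $\|T\mu_0\|_*\le1-c_0\delta$.

Let $\mu_t$ be the coefficient after $t$ steps, and let $V(w)$ be the set of all values $\mu_t(w)$ during the two sweeps. The value at $w$ changes only when the hole containing $w$ is rounded. Hence $V(w)$ has at most $2b+1$ elements.

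Fix $i\in\I$, and let $s$ be the last step that rounds $D_i$. It belongs to the second sweep, so every other hole $D_j$ was rounded before step $s$. Thus $\mu_{s-1}=r_j^*\mu_{t_j}$ on $D_j$ for some $t_j$. As $r_j^*$ is an involution, $(r_j^*\mu_{s-1})(w)=\mu_{t_j}(w)\in V(w)$ for $w\notin\overline{D_j}$. Therefore $\mu_{s-1}$ is $(2b+1)$-reflected on $D_i^*$. By~\eqref{sym} and Lemma~\ref{loss},
\[
\|T\mu_0\|_{D_i}=\|\mu_{s-1}\|_{D_i^*}\le1-c_0\delta .\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}
To pass to the nonlinear problem, we use the freedom to change an extension inside the holes. Let $\nu$ be a coefficient on $\D$ with $\|\nu\|_\infty\le t<1$. Let $w^\nu$ be a quasiconformal map with coefficient $\nu$ on $\D$ and zero outside, and let $\Phi_\nu$ be its Schwarzian derivative on $\{|z|>1\}$. By (F3), the function $\lambda\mapsto(|z|^2-1)^2\Phi_{\lambda\nu}(z)$ is holomorphic and bounded by $6$ for $|\lambda|<1/t$. Cauchy's estimates for its Taylor coefficients give
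\begin{equation}\label{bers}
(|z|^2-1)^2\Big|\Phi_\nu(z)+\frac6\pi\int_\D\frac{\nu(\zeta)\,dA(\zeta)}{(\zeta-z)^4}\Big|\le\frac{6t^2}{1-t}.
\end{equation}

\begin{lemma}\label{reext}
Let $\nu\in\mathcal M$ satisfy $\|\nu\|_\infty\le t\le1/13$ and $\|\nu\|_*\le t/12$. Then $f^\nu|_\Xi$ has a quasiconformal extension whose coefficient is bounded by $t/2$.
\end{lemma}

\begin{proof}
Fix a hole and normalize it to be $\D$. For $|z|>1$ we have $\int_\D|\zeta-z|^{-4}dA(\zeta)=\pi(|z|^2-1)^{-2}$. So~\eqref{bers} yields
\[
(|z|^2-1)^2|\Phi_\nu(z)|\le6\|\nu\|_\D+\frac{6t^2}{1-t}\le t .
\]
By the Ahlfors--Weill theorem in (F3), there is a quasiconformal map $\tilde w$ that equals $w^\nu$ outside $\D$ and has coefficient bounded by $t/2$. The map $f^\nu\circ(w^\nu)^{-1}$ is conformal on $w^\nu(\D)$. Hence $f^\nu\circ(w^\nu)^{-1}\circ\tilde w$ has the same coefficient as $\tilde w$ on $\D$, and it equals $f^\nu$ on $\partial\D$. Make this replacement in every hole and apply (F2).
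\end{proof}

\begin{theorem}\label{main}
For every $b\ge1$ there is $c=c(b)>0$ with the following property. For every round model with separation $\delta>0$, every configuration $F_0$, and every sequence of sweeps,
\begin{equation}\label{rate}
K(F_k)-1\le2e^{-c\delta k}\,\big(K(F_0)-1\big),\qquad k\ge0 .
\end{equation}
If $G_k$ and $\tau=F_0^{-1}$ are normalized to send three given points of $S=F_0(\Xi)$ to $0,1,\infty$, then their spherical distance at every point of $S$ is at most an absolute constant times the right side of~\eqref{rate}.
\end{theorem}

\begin{proof}
Put $m=2\lceil(\log12)/(c_0\delta)\rceil$. Since $\delta\le1$, we have $m\le C(b)/\delta$. Let $F'$ be obtained from a configuration $F$ by $m$ sweeps. Take an extension of $F$ of least dilatation, with coefficient $\mu$, and put $\kappa=\|\mu\|_\infty$ and $K=K(F)=\mathcal K(\kappa)$. We may assume $\kappa>0$. By Propositions~\ref{linear} and~\ref{contract}, $F'=f^{\mu'}|_\Xi$ with
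\[
\|\mu'\|_\infty\le\kappa,\qquad\|\mu'\|_*\le\kappa/12 .
\]

We split off a small part of $\mu'$ and improve only that part. Let $t=\min\{\kappa,1/13\}$ and $\nu=(t/\kappa)\mu'$. By Lemma~\ref{reext}, $f^\nu|_\Xi$ has an extension $\tilde f$ of dilatation at most $\mathcal K(t/2)$. By (F1), the dilatation of $h=f^{\mu'}\circ(f^\nu)^{-1}$ is the essential supremum of $\mathcal K(|\mu'|)/\mathcal K(t|\mu'|/\kappa)$. This quotient is nondecreasing in $|\mu'|$, so it is at most $K/\mathcal K(t)$. The map $h\circ\tilde f$ extends $F'$. Since $(\log\mathcal K)'\ge2$, we conclude that
\begin{equation}\label{block}
K(F')\le K\,\frac{\mathcal K(t/2)}{\mathcal K(t)}\le Ke^{-t},\qquad t=\min\{\kappa,1/13\}.
\end{equation}

Now $t\ge\kappa/13\ge(K-1)/(26K)$ and $1-e^{-t}\ge t/2$. Hence $K-K(F')\ge(K-1)/52$, that is,
\[
K(F')-1\le\tfrac{51}{52}\,(K(F)-1).
\]
Apply this to $\lfloor k/m\rfloor$ consecutive blocks of $m$ sweeps. The remaining sweeps do not increase $K$. As $(51/52)^{\lfloor k/m\rfloor}\le2e^{-k/(52m)}$, estimate~\eqref{rate} follows.

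For the last claim, $G_k=F_k\circ\tau$ and $F_k$ fixes $0,1,\infty$. Let $\mu\neq0$ be the coefficient of an extension of $F_k$ of least dilatation. For $z\ne0,1,\infty$, the normalized solutions $f^{\lambda\mu/\|\mu\|_\infty}(z)$ depend holomorphically on $\lambda\in\D$ and omit $0,1,\infty$. By the Schwarz--Pick lemma, $z$ and $F_k(z)$ are at distance at most $\log K(F_k)\le K(F_k)-1$ in the hyperbolic metric of the thrice-punctured sphere. That metric dominates a fixed multiple of the spherical metric.
\end{proof}

\begin{remark}
A uniform error bound transfers directly to the sectorial partition of~\cite{FengZhai}. Suppose that $\Xi\subset\overline\D$, that the transported workload density on $\Xi$ is at most $\hat\rho_{\max}$, and that $|G_k-\tau|\le\varepsilon$. For a sector $W$ with apex $0$, the sets $G_k^{-1}(W)$ and $\tau^{-1}(W)$ differ only at points that $\tau$ sends within $\varepsilon$ of the two bounding rays. So their workloads differ by at most $8\varepsilon\hat\rho_{\max}$.
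\end{remark}

\subsection{Optimality and Stopping Rule}
The next theorem shows that the closest pair of holes slows down the iteration in every model, whatever the other holes and the schedule may be.

\begin{theorem}\label{lower}
For every round model and every sequence of $k\ge1$ sweeps,
\begin{equation}\label{low}
\sup_{F_0:\,K(F_0)>1}\frac{K(F_k)-1}{K(F_0)-1}\ge1-8b\delta k .
\end{equation}
Hence the number of sweeps needed to halve every initial error lies between $1/(16b\delta)$ and $C(b)/\delta$. If there are only two holes, the supremum is also at least $e^{-4b\delta_{12}k}$.
\end{theorem}

\begin{proof}
Take two holes at conformal distance $d$, normalized as $D_1=\D$ and $D_2=\{|z|>e^d\}$. For small $t>0$, let $F_0$ be defined by the coefficient that equals $t$ on $D_1$, equals $te^{4i\arg z}$ on $D_2$, and vanishes elsewhere. By~\eqref{refl}, both reflections interchange these two expressions. By induction, after $p$ steps that round $D_1$ or $D_2$, the coefficient still equals $t$ on $\{|z|<e^{-pd}\}$ and $te^{4i\arg z}$ on $\{|z|>e^{(p+1)d}\}$. Here $p\le2bk$. The final coefficient $\mu$ is bounded by $t$, so
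\begin{equation}\label{mean}
\frac1\pi\operatorname{Re}\int_\D\mu\ge t\,(2e^{-4bdk}-1)\ge t\,(1-8bdk).
\end{equation}

Let $\tilde f$ be an extension of $F_k=f^\mu|_\Xi$ of least dilatation. Its coefficient $\tilde\mu$ is also bounded by $t$. The map equal to $w^\mu\circ(f^\mu)^{-1}\circ\tilde f$ on $\D$ and to $w^\mu$ outside has coefficient $\tilde\mu$ on $\D$. Therefore $\Phi_{\tilde\mu}=\Phi_\mu$. Letting $z\to\infty$ in~\eqref{bers} gives
\[
\frac1\pi\Big|\int_\D(\mu-\tilde\mu)\Big|\le\frac{2t^2}{1-t}.
\]
Thus $K(F_k)-1\ge2\|\tilde\mu\|_\infty\ge2t(1-8bdk)-O(t^2)$, whereas $K(F_0)-1\le2t+O(t^2)$. Let $t\to0$ and take the infimum of $d$ over all pairs. This proves~\eqref{low} when $\delta<1$, and~\eqref{low} is trivial when $\delta=1$. The upper bound on the halving time is Theorem~\ref{main}.

With only two holes, $\mu$ takes the values $0$ and $t$ on $\D$. The left side of~\eqref{mean} is then at least $te^{-4bdk}$, which gives the last claim.
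\end{proof}

The error $K(F)$ is a global quantity, but it can be bounded by inspecting the holes one at a time. Let $L_j$ be the least dilatation of an orientation-reversing quasiconformal map of $\Chat$ that fixes $\partial O_j$ pointwise. It depends on this curve alone, and it equals one exactly for a circle. Put $L(F)=\sup_jL_j$. The maps $f\circ r_j\circ f^{-1}$ show that $L(F)\le K(F)^2$. The following converse holds.

\begin{theorem}\label{stop}
There is an absolute constant $C$ such that every configuration with $\log L(F)\le\delta/C$ satisfies
\[
K(F)-1\le C\delta^{-1}\log L(F).
\]
\end{theorem}

\begin{proof}
Let $\varrho(F,F')$ be the logarithm of the least dilatation of a quasiconformal map $h$ of $\Chat$ with $h\circ F=F'$. It is symmetric and satisfies the triangle inequality, and $\varrho(\mathrm{id},F)=\log K(F)$. Let $P$ be the parallel step $J=\I$, and write $L=L(F)$.

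First, $\varrho(PF,PF')\le\varrho(F,F')$. Indeed, extend $F$ by $f$ and $F'$ by $h\circ f$, with $h$ optimal. By (F1), the two coefficients are almost everywhere within hyperbolic distance $\varrho(F,F')$ of each other. By~\eqref{refl}, the operator $T_\I$ preserves this property.

Second, $\varrho(F,PF)\le\log L$. Let $\sigma_j$ realize $L_j$. By (F2), the map $\tilde f$ that equals $\sigma_j\circ f\circ r_j$ on each $D_j$ and $F$ on $\Xi$ is a quasiconformal extension of $F$. Let $f'=f^{T_\I\mu_f}$. The map $f'\circ(f\circ r_j)^{-1}$ is anticonformal on the exterior of $O_j$. So $f'\circ\tilde f^{-1}$ has dilatation at most $L$ on each hole, and it has zero coefficient on $F(\Xi)$.

These two facts give $\varrho(F,P^mF)\le m\log L$. Take $m$ as in the proof of Theorem~\ref{main} with $b=1$, and write $K(F)=\mathcal K(\kappa)$. By~\eqref{block},
\[
\min\{\kappa,1/13\}\le\log K(F)-\log K(P^mF)\le m\log L .
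\]
If $m\log L<1/13$, then $\kappa\le m\log L$ and $K(F)-1\le3m\log L$. Since $m\delta$ is bounded by an absolute constant, the theorem follows.
\end{proof}

\subsection{Geometric Universality}
The quantities $\delta$ and $K(F_0)$ refer to the unknown round model. Both are controlled by a condition on the given obstacles that does not restrict their number or their sizes.

\begin{assumption}[Uniform Obstacles]\label{ass}
The holes $O_j$ are finitely or countably many Jordan domains with disjoint closures. There are $L_0\ge1$ and $s_0>0$ such that $L_j\le L_0$ for all $j$ and, in the spherical metric,
\[
\operatorname{dist}(\partial O_i,\partial O_j)\ge s_0\min\{\operatorname{diam}\partial O_i,\operatorname{diam}\partial O_j\}
\]
for all $i\ne j$.
\end{assumption}

\begin{theorem}\label{uniform}
Under Assumption~\ref{ass}, $S$ is the image of a configuration $F_0=\tau^{-1}$, and there is $C=C(L_0,s_0,b)$ with the following property. For $0<\varepsilon\le1$ and $k\ge C\log(2/\varepsilon)$, we have $K(F_k)\le1+\varepsilon$, and the normalized maps $G_k$ and $\tau$ are within spherical distance $\varepsilon$ on $S$.
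\end{theorem}

\begin{proof}
By Bonk's theorem (F4), a quasiconformal map $h$ of dilatation at most $H=H(L_0,s_0)$ sends all the holes to round disks. We make it conformal on $S$ by the reflection argument of~\cite{Sibner}. The images of $h(S)$ under the group generated by the reflections in these disks overlap only along circles. So the coefficient of $h^{-1}$ on $h(S)$ extends to a coefficient $\nu$ that is invariant under the group and vanishes off these images. The map $f^\nu$ conjugates each reflection to an anticonformal involution, and hence it sends each of the disks to a round disk.

Thus $\tau=f^\nu\circ h$ maps $S$ onto a round model, has zero coefficient on $S$, and has dilatation at most $H^2$. This gives $K(F_0)\le H^2$. The ring between two holes of $S$ has modulus bounded below in terms of $s_0$, and $\tau$ changes moduli by a factor of at most $H^2$. So $\delta$ is bounded below in terms of $L_0$ and $s_0$. Now apply Theorem~\ref{main}.
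\end{proof}

Theorem~\ref{uniform} covers the standard Sierpi\'nski carpet, which has zero area, and all its finite approximations with one constant. Round carpets also arise from hyperbolic 3-manifolds, where the parallel step is a known map.

\begin{corollary}\label{skin}
Let $M$ be a compact orientable hyperbolic 3-manifold with nonempty totally geodesic boundary $X_0$. Let $\ell$ be the length of the shortest geodesic arc orthogonal to the boundary at both ends. Let $\sigma$ be Thurston's skinning map followed by the mirror identification, acting on the Teichm\"uller space of $\partial M$ with its metric $d_T$. Then, for every $X$ and $k$,
\[
e^{2d_T(\sigma^kX,X_0)}-1\le2e^{-c\min\{1,\ell\}k}\big(e^{2d_T(X,X_0)}-1\big),
\]
where $c>0$ is absolute.
\end{corollary}

\begin{proof}
We use the standard description in~\cite{McM90}. The limit set of the Kleinian group $\Gamma$ of $M$ is a round model. Here $\delta_{ij}$ is the distance between the hyperbolic planes spanned by $\partial D_i$ and $\partial D_j$, so $\delta=\min\{1,\ell\}$. A point $X$ is a configuration that has an extension with $\Gamma$-invariant coefficient, and $e^{2d_T(X,X_0)}$ is the least dilatation among such extensions. The map $\sigma$ replaces the structure on each $D_j$ by the mirror image of the structure on $D_j^*$, so it is induced by $T_\I$.

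Run the proof of Theorem~\ref{main} with an invariant $\mu$. Then $\mu'$ and $\nu$ are invariant. The coefficient produced in Lemma~\ref{reext} is invariant too, because the Ahlfors--Weill extension is M\"obius natural. Hence the extension $h\circ\tilde f$ has invariant coefficient, and~\eqref{block} and~\eqref{rate} hold for invariant extensions.
\end{proof}

\section{Comparison with the Classical Estimate}\label{sec5}
This section compares~\eqref{rate} with~\eqref{classical} on two explicit round models. The comparison is analytic. When $\omega$ is close to one, the classical bound halves in a number of sweeps comparable to $1/(1-\omega)$. For two Euclidean disks separated by a gap $g$,
\begin{equation}\label{cosh}
\cosh\delta_{ij}=1+\frac{2g(\rho_i+\rho_j)+g^2}{2\rho_i\rho_j}\ge1+\frac{g}{\min\{\rho_i,\rho_j\}} .
\end{equation}

\subsection{Nearly Touching Obstacles}
Consider any number of unit disks whose smallest gap is $g\ll1$. Then $1-\omega=g/(2+g)$, while~\eqref{cosh} gives $\delta\sim2\sqrt g$. The classical bound needs on the order of $1/g$ sweeps. By Theorem~\ref{lower}, the true worst-case halving time has order $1/\sqrt g$.

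\subsection{Obstacles of Many Sizes}
Carry out $p\ge2$ generations of the Sierpi\'nski carpet construction in the unit square, and let the holes be the disks inscribed in the removed squares. There are $n=(8^p-1)/7$ holes. The gap between any two is at least the diameter of the smaller one, so~\eqref{cosh} gives $\delta=1$. On the other hand, a disk of the last generation lies at distance $3^{-p}$ from the central disk, whose radius is $1/6$. Hence $1-\omega\le6\cdot3^{-p}\le6n^{-0.52}$. The classical bound deteriorates polynomially in $n$, whereas the true halving time is bounded. Table~\ref{tab} summarizes both examples.

\begin{table}[t]
\caption{Sweeps Needed to Halve the Error Bound}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Round model} & \textbf{Estimate \eqref{classical}} & \textbf{Theorems \ref{main}, \ref{lower}}\\
\midrule
Unit disks with gap $g$ & $\Theta(g^{-1})$ & $\Theta(g^{-1/2})$\\
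Carpet with $n$ holes & $\Omega(n^{0.52})$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec6}
This paper determined the worst-case halving time of Koebe's iteration for holes bounded by quasicircles. When each sweep rounds every hole a bounded number of times, this time has order $1/\delta$, regardless of the number of holes and the order in which they are treated. Under Assumption~\ref{ass}, each obstacle therefore requires only $O(\log(1/\varepsilon))$ Riemann maps, and termination can be certified hole by hole. The results count sweeps of exact conformal maps. They do not account for discretization, or for the cost of applying each step to all the boundaries. The constant $c$ produced by the proof is also far too small to predict iteration counts in practice. Future work may address these points and the case of touching obstacles.

\appendices
\section{Classical Facts}
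The following results are used without proof.

\emph{(F1) Beltrami equation}~\cite{Ahlfors}. Each $\mu$ with $\|\mu\|_\infty<1$ is the coefficient of a quasiconformal homeomorphism $f^\mu$ of $\Chat$, unique up to a M\"obius map. The solution fixing $0,1,\infty$ depends holomorphically on $\mu$. The logarithm of the dilatation of $f^\mu\circ(f^\nu)^{-1}$ is the essential supremum of the hyperbolic distance in $\D$, with curvature $-1$, between $\mu(z)$ and $\nu(z)$.

\emph{(F2) Gluing}~\cite{Rickman}. Let $f$ be a quasiconformal homeomorphism of $\Chat$, and let $W_j$ be disjoint Jordan domains. Let $f_j:\overline{W_j}\to f(\overline{W_j})$ be homeomorphisms that equal $f$ on $\partial W_j$ and are quasiconformal on $W_j$ with uniformly bounded dilatation. Then the map equal to $f_j$ on each $W_j$ and to $f$ elsewhere is quasiconformal. Its coefficient equals $\mu_f$ almost everywhere off $\bigcup_jW_j$. The countable case follows from the finite one by compactness.

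\emph{(F3) Schwarzian derivatives}~\cite{Ahlfors,Lehto}. For $|z|>1$, the Kraus--Nehari bound $(|z|^2-1)^2|\Phi_\nu(z)|\le6$ holds. The function $\lambda\mapsto\Phi_{\lambda\nu}(z)$ is holomorphic, vanishes at $0$, and has derivative $-\frac6\pi\int_\D\nu(\zeta)(\zeta-z)^{-4}dA(\zeta)$ there. Suppose that a conformal map of $\{|z|>1\}$ has Schwarzian derivative $\Phi$ with $(|z|^2-1)^2|\Phi|\le t<2$. By the Ahlfors--Weill theorem~\cite{AW}, it has a quasiconformal extension whose coefficient is bounded by $t/2$. This extension commutes with M\"obius changes of coordinate.

\emph{(F4) Bonk's theorem}~\cite[Th.~1.1]{Bonk}. Under Assumption~\ref{ass}, there is a quasiconformal homeomorphism of $\Chat$ that maps every $\partial O_j$ onto a circle and whose dilatation is bounded in terms of $L_0$ and $s_0$ only.

\begin{thebibliography}{99}
\bibitem{Cortes04} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, pp.~243--255, 2004.
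\bibitem{ZhaiWu} C. Zhai and Y. Wu, ``Multi-agent coverage control on surfaces using conformal mapping,'' arXiv:2405.02034, 2024.
\bibitem{FengZhai} X. Feng and C. Zhai, ``Distributed coverage control on poriferous surface via poly-annulus conformal mapping,'' arXiv:2601.13688, 2026.
\bibitem{Choi20} G. P. T. Choi, Y. Leung-Liu, X. Gu, and L. M. Lui, ``Parallelizable global conformal parameterization of simply-connected surfaces via partial welding,'' arXiv:1903.12359, 2019.
\bibitem{Koebe} P. Koebe, ``\"Uber die konforme Abbildung mehrfach zusammenh\"angender Bereiche,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol.~19, pp.~339--348, 1910.
\bibitem{Nasser} M. M. S. Nasser, ``Fast computation of the circular map,'' arXiv:1403.5380, 2014.
\bibitem{Marshall} D. E. Marshall, ``Conformal welding for finitely connected regions,'' \emph{Comput. Methods Funct. Theory}, vol.~11, pp.~655--669, 2011.
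\bibitem{Zhu22} Z. Zhu, G. P. T. Choi, and L. M. Lui, ``Parallelizable global quasi-conformal parameterization of multiply-connected surfaces via partial welding,'' arXiv:2112.04191, 2021.
\bibitem{Gaier} D. Gaier, ``Untersuchungen zur Durchf\"uhrung der konformen Abbildung mehrfach zusammenh\"angender Gebiete,'' \emph{Arch. Rational Mech. Anal.}, vol.~3, pp.~149--178, 1959.
\bibitem{Henrici} P. Henrici, \emph{Applied and Computational Complex Analysis}, vol.~3. Wiley, 1986.
\bibitem{Andreev} V. V. Andreev, D. Daniel, and T. H. McNicholl, ``Computing conformal maps onto circular domains,'' arXiv:1307.6535, 2013.
\bibitem{Bonk} M. Bonk, ``Uniformization of Sierpi\'nski carpets in the plane,'' \emph{Invent. Math.}, vol.~186, pp.~559--665, 2011.
\bibitem{Sibner} R. J. Sibner, ``Remarks on the Koebe Kreisnormierungsproblem,'' \emph{Comment. Math. Helv.}, vol.~43, pp.~289--295, 1968.
\bibitem{McM89} C. McMullen, ``Amenability, Poincar\'e series and quasiconformal maps,'' \emph{Invent. Math.}, vol.~97, pp.~95--127, 1989.
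\bibitem{McM90} C. McMullen, ``Iteration on Teichm\"uller space,'' \emph{Invent. Math.}, vol.~99, pp.~425--454, 1990.
\bibitem{Luecking} D. H. Luecking, ``Inequalities on Bergman spaces,'' \emph{Illinois J. Math.}, vol.~25, pp.~1--11, 1981.
\bibitem{LV} O. Lehto and K. I. Virtanen, \emph{Quasiconformal Mappings in the Plane}, 2nd~ed. Springer, 1973.
\bibitem{Ahlfors} L. V. Ahlfors, \emph{Lectures on Quasiconformal Mappings}, 2nd~ed. Amer. Math. Soc., 2006.
\bibitem{Rickman} S. Rickman, ``Removability theorems for quasiconformal mappings,'' \emph{Ann. Acad. Sci. Fenn. Ser. A I}, no.~449, 1969.
\bibitem{Lehto} O. Lehto, \emph{Univalent Functions and Teichm\"uller Spaces}. Springer, 1987.
\bibitem{AW} L. Ahlfors and G. Weill, ``A uniqueness theorem for Beltrami equations,'' \emph{Proc. Amer. Math. Soc.}, vol.~13, pp.~975--978, 1962.
\end{thebibliography}

\end{document}
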